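\documentclass[12pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\m}{\mathsf m}
\newcommand{\e}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Global Stability of Plane Shear Flows beyond the Energy Threshold and the Limits of Polynomial Lyapunov Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proving that a shear flow is stable against perturbations of every size and length is a classical problem, for which the energy method has remained the best general tool. Quartic Lyapunov functionals found by sum-of-squares (SOS) programming have improved on it, but only for limited spatial periods. In this work, we prove that every smooth nonconstant plane shear flow between no-slip walls, in two or three dimensions, stays globally exponentially stable on an interval of Reynolds numbers above the energy threshold. The interval, whose length we do not compute, is the same for all periodic boxes and for the infinite channel. In particular, the thresholds of Orr and Joseph for plane Couette flow are not sharp. We then show that, above the energy threshold, the infinite channel has no $L^2$-continuous polynomial Lyapunov functional of any degree. Finally, we consider strict Lyapunov functionals on a large box that are polynomials of degree $d$ in the energy and in modes of horizontal wavenumber at most $K$. Above the energy threshold, $d\log K$ must grow at least logarithmically with the size of the box.
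\end{abstract}

\section{Introduction}

A steady viscous flow is called globally stable if all its finite-energy perturbations decay. Let $n\in\{2,3\}$ and $\Omega=G\times(-1,1)$, with points $(x,y)$. Here $G$ is either $\R^{n-1}$ (the \emph{infinite channel}) or a rectangular torus (a \emph{box}). We fix a nonconstant profile $U\in C^\infty[-1,1]$. The flow $U(y)\e_1$ of viscosity $\nu>0$ is maintained by the walls and the force $-\nu U''\e_1$. Plane Couette flow is $U=y$, and plane Poiseuille flow is $U=1-y^2$. A perturbation $u$ vanishes on the walls and satisfies
\begin{equation}\label{ns}
\partial_tu+\nabla p=F(u):=\nu\Delta u-U\partial_1u-U'u_y\e_1-u\cdot\nabla u,\qquad \dv u=0,
\end{equation}
where $u_y$ denotes the wall-normal component. We write $\C$ for the smooth divergence-free fields with compact support in $\Omega$, $H$ for their closure in $L^2$, and $\|\cdot\|$ for the $L^2$ norm. Put
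\[
\Pi(u)=-\int_\Omega U'u_1u_y,\qquad \Gamma(u)=\Pi(u)-\nu\|\nabla u\|^2 .
\]
A \emph{solution} always means a Leray--Hopf solution. This is a weakly continuous map $u:[0,\infty)\to H$ that lies in $L^2(0,T;H^1_0)$ for all $T$, satisfies \eqref{ns} against $\C$, and obeys
\begin{equation}\label{ei}
\|u(t)\|^2\le\|u(s)\|^2+2\int_s^t\Gamma(u)\qquad(t\ge s)
\end{equation}
for $s=0$ and almost every $s>0$. We call such times $s$ admissible. The \emph{energy threshold} $\nu_E\in(0,\infty)$ is the supremum of $\Pi(u)/\|\nabla u\|^2$ over nonzero $u\in\C$ in the infinite channel. For $\nu>\nu_E$, inequality \eqref{ei} gives global stability for every $G$.

In 1907, Orr \cite{orr} computed this threshold for two-dimensional Couette flow. It corresponds to the Reynolds number $4/\nu_E\approx177.2$. In three dimensions the value is about $82.6$ \cite{joseph,busse}. Couette flow is linearly stable at all Reynolds numbers \cite{romanov}, and these values are thought to be far from sharp. However, other quadratic functionals have improved them only for small or symmetric perturbations (see, for instance, \cite{ktw}).

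Goulart and Chernyshenko \cite{gc} proposed to search for polynomial Lyapunov functionals by SOS programming. They showed, under technical conditions, that this improves on the energy method in a fixed bounded domain. Fuentes et al.\ \cite{fgc} computed quartic functionals that pass Orr's threshold over a range of periods. Iligaray et al.\ \cite{iaf} treated Poiseuille flow, and Darrow et al.\ \cite{dcg} found a simple quartic family for both flows. These computations are two-dimensional and concern bounded periods. As noted in \cite{fgc}, the number of modes grows with the period, so that long domains are out of reach. To handle more modes, Naskar and Singh \cite{ns} recently restricted the quartic part to a separable plus biquadratic (SPBQ) form and tested it on Galerkin models.

Two questions follow. Is a shear flow globally stable beyond the energy threshold when perturbations of all lengths are allowed? And can a quartic ansatz, made cheap enough, prove it? We answer the first in the affirmative. For the second we prove negative results for the following classes.

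\begin{definition}
A \emph{polynomial functional} on $H$ is a finite sum $V(u)=\sum_jV_j(u,\dots,u)$, where $V_j$ is a bounded $j$-linear form. Its derivative along \eqref{ns} is $\mathcal LV(u)=\ip{\nabla V(u)}{F(u)}$. On a box, let $X_K$, $K\ge2$, consist of the smooth divergence-free fields that vanish on the walls and have horizontal wavevectors $|k|\le K$. We call $V$ \emph{modal of degree $d$ and resolution $K$} if
\[
V(u)=P\big(\ip u{\varphi_1},\dots,\ip u{\varphi_m},\|u\|^2\big)
\]
for some $\varphi_1,\dots,\varphi_m\in X_K$ and some real polynomial $P$ of degree at most $d$.
\end{definition}

The functionals of \cite{gc,fgc,iaf,dcg} are modal. So is an SPBQ form in the mode amplitudes, with or without added terms in the energy.

Section \ref{stab} proves global stability beyond the energy threshold, uniformly in $G$. To our knowledge this was not known for any plane shear flow between no-slip walls. Section \ref{nopoly} shows that no polynomial functional can certify it in the infinite channel. Section \ref{boxes} gives a degree bound for modal functionals on large boxes. Two technical propositions are proved in the appendices.

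\section{Does Global Stability Persist beyond the Energy Threshold?}\label{stab}

Our main result shows that it does, for every profile.

\begin{theorem}\label{main}
There are $\nu_*\in(0,\nu_E)$ and $C,c>0$, depending only on $U$ and $n$, such that
\[
\|u(t)\|\le Ce^{-ct}\|u(0)\|\qquad(t\ge0)
\]
for every $\nu\ge\nu_*$ and every solution of \eqref{ns}, in any box and in the infinite channel.
\end{theorem}

In this section, $C$ depends only on $U$ and $n$, and subscripts indicate further dependence. Fields on a box are extended periodically in $x$.

For $k\in\R^{n-1}$ put $\nabla_k=(ik,\partial_y)$. Let $\C_k$ be the space of $w\in C_c^\infty((-1,1);\mathbb C^n)$ with $\nabla_k\cdot w=0$, and let $H_k$ and $W_k$ be its closures in $L^2$ and $H^1$. Define
\[
D(u)=\nu_E\|\nabla u\|^2-\Pi(u),\qquad D_k(w)=\nu_E\|\nabla_kw\|^2+\re\int_{-1}^1U'w_1\overline{w_y}.
\]
Testing the definition of $\nu_E$ with long wave packets gives $D_k\ge0$ on $W_k$. By Plancherel's theorem, $D\ge0$ for every $G$. Moreover, $\|w_y\|\le2|k|\|w\|$ and $\|w\|\le\min(1,|k|^{-1})\|\nabla_kw\|$. Hence there are $0<r_0<r_1$ such that
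\begin{equation}\label{gap}
\|w\|^2\le CD_k(w)\qquad\text{if }|k|\le r_0\text{ or }|k|\ge r_1 .
\end{equation}
The linearization of \eqref{ns} at wavevector $k$ is given by the form
\[
a_{k,\nu}(w,\varphi)=-\nu\ip{\nabla_kw}{\nabla_k\varphi}-\ip{ik_1Uw+U'w_y\e_1}{\varphi}
\]
on $W_k$. Let $L_k$ be the associated operator in $H_k$ for $\nu=\nu_E$.

\begin{proposition}\label{lin}
For each $k\ne0$, the semigroup $e^{tL_k}$ decays exponentially.
\end{proposition}

\begin{proof}
The semigroup is analytic and $L_k$ has compact resolvent. It therefore suffices to exclude an eigenpair $(\lambda,w)$ with $\re\lambda\ge0$. Since $\re\lambda\,\|w\|^2=-D_k(w)$, such a pair has $\re\lambda=0$ and $D_k(w)=0$. In particular $v=w_y\in H_0^2$ is not zero. With $M=\partial_y^2-|k|^2$, it solves the Orr--Sommerfeld equation
\begin{equation}\label{os}
\nu_EM^2v=(\lambda+ik_1U)Mv-ik_1U''v .
\end{equation}
Multiplying by $\bar v$, integrating and taking real parts gives $h(v)=0$, where
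\[
h(f)=\nu_E\|Mf\|^2-k_1\int U'\im(f'\bar f).
\]
Thus $k_1\neq0$. As in Squire's reduction \cite{squire}, consider the planar field $i|k|^{-1}f'\e_1+f\e_y$ at wavevector $|k|\e_1$. Nonnegativity of $D_{|k|\e_1}$, applied for $f$ and $\bar f$, gives
\[
|k|\,\Big|\int U'\im(f'\bar f)\Big|\le\nu_E\|Mf\|^2 .
\]
So $h\ge0$ on $H^2_0$, and the minimizer $v$ satisfies $\nu_EM^2v=-ik_1(U'v'+\frac12U''v)$. Write $\lambda=-ik_1\omega$ with $\omega$ real, and subtract this equation from \eqref{os}. We obtain
\[
\big((U-\omega)v'\big)'=\big(|k|^2(U-\omega)+\tfrac12U''\big)v .
\]
The coefficients are real, so $(U-\omega)\im(v'\bar v)$ is constant. It vanishes at the walls. Since $U'=0$ almost everywhere on $\{U=\omega\}$, it follows that $U'\im(v'\bar v)=0$ almost everywhere. Now $h(v)=0$ gives $Mv=0$, and hence $v=0$, a contradiction.
\end{proof}

The next proposition is a form of Duhamel's formula that is local in space. We deduce it from Proposition \ref{lin} in Appendix A. Put $\kappa(x)=(1+|x|)^{-n}$, which is integrable on $\R^{n-1}$.

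\begin{proposition}\label{split}
For each $\eta>0$ there are $T_1\ge1$ and $\delta_1,C_\eta>0$, independent of $G$, with the following property. If $|\nu-\nu_E|\le\delta_1$, $u$ is a solution and $T>T_1$, there is a field $\tilde u$ on $\Omega\times(T_1,T)$ such that
\begin{gather}
\int_{T_1}^T\|u-\tilde u\|^2\le\eta\int_0^T\|\nabla u\|^2+C\int_0^TD(u),\label{s1}\\
|\tilde u(x,y,t)|\le C_\eta\E(x),\qquad
\E(x):=\int_0^T\!\!\int_{-1}^1\!\int_{\R^{n-1}}\kappa(x')|u(x+x',y',s)|^2\,dx'dy'ds.\label{s2}
\end{gather}
\end{proposition}

We first describe the idea of the proof of Theorem \ref{main}. If the energy fails to drop over a time window, then $D(u)$ is small, and production nearly balances dissipation. We write the production as the integral of a density $q(x)$ and treat each location according to its own amplitude. Where $\E(x)$ is small, linear stability makes $q$ small. The set where $\E(x)$ is not small has limited measure, so a substantial production there would make $q$ large in $L^2$. But $q$ drives a long-wave distortion of the mean flow, and by \eqref{gap} this would make $D(u)$ large.

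\begin{proof}[Proof of Theorem \ref{main}]
We shall choose $\eta$, then $T=4T_1$, then $\gamma\in(0,\frac12]$, and finally $\delta\le\min(\delta_1,\nu_E/2)$. We set $\nu_*=\nu_E-\delta$. For $\nu\ge\nu_E+\delta$ the claim follows from \eqref{ei}, so let $|\nu-\nu_E|\le\delta$.

\emph{Step 1: reduction to one time window.} We have $\nu_E\|\nabla u\|^2\le D(u)+C\|u\|^2$, and hence $\Gamma(u)\le-\frac12D(u)+C\delta\|u\|^2$. Gronwall's inequality then gives, for $\delta$ small enough,
\begin{equation}\label{gr}
\|u(t)\|^2+\int_s^tD(u)\le(1+\gamma/2)\|u(s)\|^2\qquad(s\text{ admissible},\ s\le t\le2T).
\end{equation}
Put $E_0=\|u(0)\|^2$. It suffices to prove that
\begin{equation}\label{contr}
\|u(t)\|^2\le(1-\gamma/2)E_0\qquad(T\le t\le2T),
\end{equation}
since we can restart at an admissible time in $[T,2T]$ and iterate. If $\int_0^TD(u)\ge\gamma E_0$, then \eqref{contr} follows from \eqref{gr}. We may thus assume the first of the following bounds, and the other two follow from it and \eqref{gr}:
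\begin{equation}\label{small}
\int_0^TD(u)\le\gamma E_0,\qquad\int_0^T\|\nabla u\|^2\le CTE_0,\qquad\int_G\E\le CTE_0 .
\end{equation}
We shall find an admissible $s\le T$ with $\|u(s)\|^2\le E_0/2$. By \eqref{gr}, this again gives \eqref{contr}.

\emph{Step 2: a local production density.} We localize the background field of Hopf \cite{hopf} (see also \cite{dc}). Let $\Theta_0''=-U'$ and $\Theta_0(\pm1)=0$. Cut $\Theta_0$ off within distance $\ell$ of the walls to obtain $\Theta\in C_c^\infty(-1,1)$. Then $\Theta''+U'$ is $O(1/\ell)$ and is supported in the two wall layers, over which $\int|u|^2\le\ell^2\|\nabla u\|^2$. Fixing $\ell$ small, we get
\begin{equation}\label{hopf}
\int_\Omega\Theta''u_1u_y\ge\Pi(u)-\tfrac12\nu_E\|\nabla u\|^2\ge\tfrac12\nu_E\|u\|^2-D(u).
\end{equation}
Fix a real Schwartz function $\rho(x)$ with integral $1$ and Fourier support in $|k|\le r_0$. The field
\[
\Phi=\rho\,\Theta'\e_1-(\partial_1\rho)\,\Theta\,\e_y
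\]
is divergence-free. Take $\theta\in C_c^\infty(T_1,T)$ with $0\le\theta\le1$ and $\int\theta\ge T/2$, and define
\[
q(x)=\int\theta(t)\int_{-1}^1\!\int_{\R^{n-1}}\nabla\Phi(x',y):(u\otimes u)(x+x',y,t)\,dx'dy\,dt .
\]
The only nonzero entry of $\int\nabla\Phi\,dx'$ is $\Theta''$. Therefore \eqref{hopf} and \eqref{small} give
\begin{equation}\label{low}
\int_Gq\ge\tfrac12\nu_E\int\theta\|u\|^2dt-\gamma E_0 .
\end{equation}

\emph{Step 3: locations of large amplitude.} Test \eqref{ns} with $\theta(t)\Phi(\cdot-x)$. On a box we periodize this field, and in the infinite channel we approximate it by cutting off $\rho$. The nonlinear term is $q(x)$, so
\[
q(x)=-\iiint u(x+x',y,t)\cdot\big[\theta'\Phi+\theta\,(\nu\Delta\Phi+U\partial_1\Phi-U'\Phi_1\e_y)\big]\,dx'dy\,dt .
\]
This expression is linear in $u$ and involves only wavevectors $|k|\le r_0$. By Plancherel's theorem and \eqref{gap},
\[
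\int_Gq^2\le C_\eta\int_0^TD(u)\le C_\eta\gamma E_0 .
\]
For $\varepsilon>0$, the set $\{\E>\varepsilon\}\subset G$ has measure at most $CTE_0/\varepsilon$. Thus
\begin{equation}\label{large}
\int_{\{\E>\varepsilon\}}|q|\le C_\eta\sqrt{\gamma/\varepsilon}\;E_0 .
\end{equation}

\emph{Step 4: locations of small amplitude.} Since $\kappa(x'+x'')\ge\kappa(x')\kappa(x'')$, we have $\E(x+x')\le\E(x)/\kappa(x')$. Also $|\nabla\Phi|\le C\kappa^3$. Using $|u|^2\le2|u-\tilde u|^2+2|\tilde u|^2$ and \eqref{s2}, we find
\[
|q(x)|\le C\int_{T_1}^T\!\!\iint\kappa(x')|u-\tilde u|^2(x+x',y,t)\,dx'dy\,dt+C_\eta\E(x)^2 .
\]
By \eqref{s1} and \eqref{small},
\begin{equation}\label{sm}
\int_{\{\E\le\varepsilon\}}|q|\le\big(C\eta T+C\gamma+C_\eta\varepsilon\big)E_0 .
\end{equation}
Take $\varepsilon=\gamma^{1/3}$ and combine \eqref{low}, \eqref{large} and \eqref{sm}. This yields
\[
\frac{\int\theta\|u\|^2dt}{\int\theta\,dt}\le\big(C\eta+C_\eta\gamma^{1/3}\big)E_0 .
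\]
Choose $\eta$ and then $\gamma$ so that the bracket is less than $\frac12$. The required time $s$ then exists. No choice depended on $G$ or on $u$.
\end{proof}

\section{A Globally Stable Flow which has no Polynomial Lyapunov Functional}\label{nopoly}

Ahmadi et al.\ \cite{akp} gave a globally stable planar polynomial system with no polynomial Lyapunov function, and Zhao et al.\ \cite{zzg} gave an exponentially stable quadratic one. Here we show that plane Couette flow is itself such an example. In this section, $\Omega$ is the infinite channel and $\nabla^s$ is the symmetric gradient.

\begin{theorem}\label{none}
Let $0<\nu<\nu_E$. If a polynomial functional $V$ on $H$ is bounded below and satisfies $\mathcal LV\le0$ on $\C$, then $V$ is constant.
\end{theorem}

For $\nu_*\le\nu<\nu_E$, the flow is nevertheless globally exponentially stable. In SOS computations the leading term of $V$ is taken to be a power of the energy, because the Euler nonlinearity must conserve it \cite{fgc}. We first prove that there is no other choice. Related classifications for quadratic and for local invariants appear in \cite{kraichnan,serre}.

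\begin{theorem}\label{euler}
Let $P$ be a homogeneous polynomial functional on $H$ of degree $d\ge2$. If $\ip{\nabla P(u)}{u\cdot\nabla u}=0$ for all $u\in\C$, then $P(u)=c\|u\|^d$ for a constant $c$.
\end{theorem}

\begin{proof}
Fix $u\in\C$, and write $\phi=\nabla P(u)$ and $A_u=\nabla^2P(u)$. Let $\dot A$ be the derivative of $A_u$ in the direction of the projection of $u\cdot\nabla u$ onto $H$. Apply the hypothesis to $u+w$ with $w\in\C$. The terms of degree two and three in $w$ give
\begin{gather}
\ip\phi{w\cdot\nabla w}+\ip{A_uw}{u\cdot\nabla w+w\cdot\nabla u}+\tfrac12\ip{\dot Aw}w=0,\label{deg2}\\
|\ip{A_uw}{w\cdot\nabla w}|\le C_u\|w\|^2\|w\|_{H^1}.\label{deg3}
\end{gather}
We examine these identities at small scales, in the spirit of \cite{tartar}. For a field $f\in C_c^\infty(\R^n)$, put $f_{z,\ell}=\ell^{-n/2}f((\cdot-z)/\ell)$. Let $w\in C_c^\infty(\R^n)$ be divergence-free and let $A$ be a bounded symmetric operator on $H$. Define $A^\flat(w,f)\in L^\infty(\Omega)$ as the weak-$*$ limit of
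\[
z\mapsto\ip{Aw_{z,\ell}}{f_{z,\ell}}
\]
along a fixed ultrafilter on which $\ell\to0$. The function is set to zero where a support leaves $\Omega$. The limit is bounded by $\|A\|\|w\|\|f\|$, and it vanishes when $f$ is the gradient of a test function. It is also unchanged by a common translation of $w$ and $f$, which shifts $z$ by only $O(\ell)$.

\emph{Step 1: the Hessian is scalar at small scales.} Let $\rho\in C_c^\infty(\Omega)$. By the properties just listed, the form $\int\rho A_u^\flat$ is a bounded Fourier multiplier. Its symbol $\sigma(k)$, $k\in\R^n$, is Hermitian on $k^\perp$, and $\sigma(-k)=\overline{\sigma(k)}$. Substituting $w_{z,\ell}$ in \eqref{deg3} gives $\ip{A_uw_{z,\ell}}{(w\cdot\nabla w)_{z,\ell}}=O(\ell^{n/2})$. Hence $A_u^\flat(w,w\cdot\nabla w)=0$, that is, $\sigma$ defines a quadratic invariant of the Euler equations on $\R^n$. By reflection through the origin, so does $\tau=\re\sigma$.

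We claim that $\tau$ is a constant scalar. Averaging over rotations and dilations near the identity preserves invariance and approximates $\tau$ weakly. So we may assume that $\tau$ is continuous away from $0$. Polarize the invariance and concentrate the Fourier supports at noncollinear vectors $k,p,q$ with $k+p+q=0$. This gives the usual triad identity
\[
\sum_{\rm cyclic}(a\cdot p)\big[b\cdot\tau(q)c-c\cdot\tau(p)b\big]=0\qquad(a\perp k,\ b\perp p,\ c\perp q).
\]
Fix a plane through the origin. For $k$ in this plane, let $\chi(k)$ be the diagonal entry of $\tau(k)$ in the direction lying in the plane. Taking $a,b,c$ to be the in-plane rotations of $k,p,q$ by a right angle, we get
\[
\sum_{\rm cyclic}\chi(k)\big(|p|^2-|q|^2\big)=0 .
\]
Isosceles triads show that $\chi$ is radial. General triads then show that it is locally, and hence globally, affine in $|k|^2$. Being bounded, $\chi$ is constant. This proves the claim for $n=2$.

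For $n=3$, also take $b=c$ to be a unit normal of the plane. The identity then says that $g(b)=b\cdot\tau(p)b$ does not depend on $p\perp b$. By the planar result, $g$ is constant on every great circle. Thus $g$ is constant, and the claim follows.

If $w$ and $f$ are odd, their Fourier transforms are imaginary, and only $\re\sigma$ contributes to the form. We conclude that
\begin{equation}\label{scal}
A_u^\flat(w,f)=c_u\ip wf\qquad(w,f\text{ odd})
\end{equation}
for some $c_u\in L^\infty(\Omega)$. By continuity this holds for all $u\in H$, and $u\mapsto c_u$ is a continuous polynomial map from $H$ to $L^\infty$. Differentiating, we see that $\dot A$ also satisfies \eqref{scal}, with some function $\dot c$.

\emph{Step 2: the strain of $\phi$.} Let $w$ be odd, $R=\int w\otimes w$ and $M=\nabla u(z)$. Uniformly in $z$, we have in $L^2$
\[
u\cdot\nabla w_{z,\ell}+w_{z,\ell}\cdot\nabla u=-u(z)\cdot\nabla_zw_{z,\ell}+f_{z,\ell}+O(\ell),\qquad f(\zeta)=(M\zeta)\cdot\nabla w+Mw .
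\]
The field $f$ is odd, and $\ip wf=M:R$. Substitute $w_{z,\ell}$ in \eqref{deg2} and pass to the limit in the sense of distributions in $z$. Using \eqref{scal}, we obtain
\[
(c_u\nabla u-\nabla\phi):R=\tfrac12\big(u\cdot\nabla c_u-\dot c\big)\tr R .
\]
Choose $w$ so that $R$ is not scalar, and rotate it. The differences of the resulting matrices span the trace-free symmetric matrices. Since $u$ and $\phi$ are divergence-free,
\begin{equation}\label{strain}
\nabla^s\phi=c_u\nabla^su .
\end{equation}

\emph{Step 3: $c_u$ is constant in space.} Differentiating \eqref{strain} in a direction $g\in\C$ gives
\begin{equation}\label{dstrain}
\nabla^s(A_ug)=c_u\nabla^sg+r,\qquad\|r\|_\infty\le C_u\|g\|.
\end{equation}
Let $\Sigma$ be a smooth, compactly supported, symmetric, divergence-free tensor on $\R^n$ with $g=\Sigma\e_1\ne0$. For example, take $\Sigma_{11}=\partial_2^2\psi$, $\Sigma_{12}=\Sigma_{21}=-\partial_1\partial_2\psi$, $\Sigma_{22}=\partial_1^2\psi$, and all other entries zero. Apply \eqref{dstrain} to $g_{z,\ell}$ and pair it with $\Sigma_{z,\ell}$. The left side vanishes, so
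\[
\int c_u\dv(\Sigma_{z,\ell}\,g_{z,\ell})=O(\ell^{n/2}).
\]
In the limit, $j\cdot\nabla c_u=0$ as a distribution, where $j=\int\Sigma g$. Here $j\ne0$, because $j\cdot\e_1=\|g\|^2$. Rotating $\Sigma$ and $g$ shows that $c_u$ is constant.

By \eqref{strain}, $\phi-c_uu$ is a rigid motion. It lies in $L^2(\Omega)$, so it is zero. Thus $\nabla P(u)$ is parallel to $u$ for every $u\in\C$, and $P$ is constant on the unit sphere of $\C$. Density finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{none}]
Suppose that $V$ has degree $d\ge1$, with leading part $P$. Since $V$ is bounded below, $d$ is even and $P\ge0$. The part of $\mathcal LV$ of degree $d+1$ is $-\ip{\nabla P(u)}{u\cdot\nabla u}$. It is odd, so it vanishes on $\C$. Theorem \ref{euler} gives $P=c\|u\|^d$ with $c>0$.

As $\nu<\nu_E$, there is $b\in\C$ with $\|b\|=1$ and $\Gamma(b)>0$. Let $u$ be a sum of $J$ horizontal translates of $b$ with disjoint supports. Then $\|u\|=\sqrt J$, $\|F(u)\|=O(\sqrt J)$ and $\ip u{F(u)}=J\Gamma(b)$. Therefore
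\[
\mathcal LV(u)=cd\,\Gamma(b)J^{d/2}+O(J^{(d-1)/2}),
\]
which is positive for large $J$. This is a contradiction.
\end{proof}

\section{Application to SOS Computations in Large Boxes}\label{boxes}

The functionals computed on boxes contain mean-flow amplitudes such as $\int\tau(y)u_1$. These are not $L^2$-continuous in the infinite channel, and the coefficients may vary arbitrarily with the box. Theorem \ref{none} therefore does not apply, and a separate argument is needed.

\begin{theorem}\label{box}
Fix $U$, $n$ and $0<\nu<\nu_E$. There are $L_0,c>0$ with the following property. Let all periods of the box $G$ be at least $L_0$, and let $V$ be modal of degree $d$ and resolution $K$. Suppose that $\mathcal LV(u)<0$ for every nonzero smooth divergence-free $u$ that vanishes on the walls. Then
\[
d\log K\ge c\log|G| .
\]
\end{theorem}

Neither the number of modes nor their wall-normal structure is restricted. In particular, at fixed degree and resolution, the Reynolds numbers that can be certified in all large boxes are no greater than the energy threshold. This applies to dense quartics as well as to SPBQ forms, and it does not depend on how the inequalities are verified.

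We need one auxiliary result. A \emph{tail} is a field in $\C$ all of whose horizontal wavevectors satisfy $|k|>K$. A \emph{bump} is a smooth function $g$ supported in an interval of some length $\ell$ whose concentric double lies in $(-1,1)$, with $|g^{(j)}|\le\ell^{1-j}$ for $0\le j\le4$. For $\phi\in X_K$ put
\[
S=\nabla^s\phi,\qquad\m(\phi)=\sup\Big\{\Big|\int S(x,y)g(y)\,dy\Big|:x\in G,\ g\text{ a bump}\Big\}.
\]
This is a seminorm. If $A$ is a fixed smooth tensor with compact support in the infinite channel, a partition of unity in $y$ gives
\begin{equation}\label{mA}
\Big|\int S:A(\cdot-h)\Big|\le C_A\m(\phi)\qquad(h\in G).
\end{equation}

\begin{proposition}\label{tail}
Let all periods be at least $2\pi$. For each $\phi\in X_K$ there is a nonzero tail $w$ with $\int S:w\otimes w\ge cK^{-2}\m(\phi)\|\nabla w\|^2$, where $c>0$ is absolute.
\end{proposition}

The proof is in Appendix B. We use this proposition to show that $V$ is insensitive to any one localized disturbance, except through its energy. We then test $V$ on a random collection of disturbances whose energy is growing.

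\begin{proof}[Proof of Theorem \ref{box}]
Constants may depend on $U$, $n$ and $\nu$, and we increase $L_0$ as needed. Put $J=\lfloor|G|^{1/2}\rfloor$. Since $d\ge1$, we may assume $K\le J^{1/4}$. We use two classical bounds for a polynomial of degree at most $d$ that is bounded by $1$ on an interval $I$. It is bounded by $(4|I'|/|I|)^d$ on any interval $I'\supset I$ (Chebyshev), and its derivative is bounded by $2d^2/|I|$ on $I$ (Markov). By duality, both hold for seminorms of vector-valued polynomials.

\emph{Step 1: test states.} Choose a compactly supported divergence-free field $b$ in the infinite channel with $\|b\|=1$ and $\gamma:=\Gamma(b)>0$. We take it to be a difference of two disjoint streamwise translates of one field. Then $b=\partial_1\tilde b$ for a compactly supported divergence-free $\tilde b$, and
\begin{equation}\label{bdiv}
\ip\phi b=-2\int S:\tilde b\otimes\e_1 .
\end{equation}
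Let $b$ be supported in $|x|<r$. Call $h\in G^J$ separated if the mutual distances of its entries exceed $2r$, and put $b^j=b(\cdot-h_j)$. Let $R(y)=\int b\otimes b\,dx$. Define a horizontal field $s(y)$ by $s(\pm1)=0$ and $\nu s_i''=J|G|^{-1}R_{iy}'$ for each horizontal index $i$. Then $\ip\phi{F(s)}=-J|G|^{-1}\int_\Omega S:R$ for $\phi\in X_K$.

For separated $h$ and $t\in\R^J$ with $|t|^2\le2J$, put $u_t=s+\sum_jt_jb^j$. Since $J^2\le|G|$,
\begin{equation}\label{ut}
\|u_t\|^2=|t|^2+O(1),\qquad\Gamma(u_t)=\gamma|t|^2+O(1).
\end{equation}
Also $\ip\phi{F(u_t)}=\sum_jf_j(\phi)$, where
\[
f_j(\phi)=\int_\Omega S:\Big[t_j^2\,b^j\otimes b^j-|G|^{-1}R+2t_j\big((U\e_1+s)\otimes b^j-\nu\nabla b^j\big)\Big].
\]
The tensor $|G|^{-1}R$ is the average of $b^j\otimes b^j$ over $h_j\in G$. Hence \eqref{mA} gives $|f_j(\phi)|\le C(1+t_j^2)\m(\phi)$.

Let $p(t,e)$ be the value of $P$ at the mode amplitudes of $u_t$ and last argument $e$. Let $p_e=\partial p/\partial e$, and let $\phi(t,e)=\sum_i(\partial_iP)\varphi_i$ at the same point. Suppose that $w$ is a tail with $\|w\|^2=e-\|u_t\|^2>0$. The equation $\|u_t+\tau w\|^2=e$ has two roots of opposite sign. Weight them so that $\tau$ has mean $0$; then $\tau^2$ has mean $1$. Both states have the same mode amplitudes and the same energy. Averaging $\mathcal LV<0$ over them gives
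\begin{equation}\label{basic}
\sum_jf_j(\phi)+\int S:w\otimes w+2p_e\big(\Gamma(u_t)+\Gamma(w)\big)<0 .
\end{equation}
Letting the frequency of $w$ tend to infinity, we see that $p_e\ge0$ for $e>\|u_t\|^2$.

\emph{Step 2: bounds on the gradient.} Let $e\ge C_1J$, and take $w$ from Proposition \ref{tail}. Since $\|\nabla w\|\ge K\|w\|$, the second term in \eqref{basic} is at least twice the modulus of the first when $C_1$ is large. Also $-\Gamma(u_t)-\Gamma(w)\le C\|\nabla w\|^2$. It follows that
\begin{equation}\label{apr}
\m(\phi(t,e))<CK^2p_e(t,e)\qquad(e\ge C_1J).
\end{equation}
By \eqref{bdiv}, $|\partial p/\partial t_j|\le CK^2p_e$ in this range. Put $\Lambda=C_2K^2J$ with $C_2$ large, and $\psi(e)=p(0,e)$. Note that $\psi$ does not depend on $h$. For $e\ge2\Lambda$, the two functions $\sigma\mapsto p(\sigma t,e\pm(1-\sigma)\Lambda)$ are monotone on $[0,1]$, which gives
\[
\psi(e-\Lambda)\le p(t,e)\le\psi(e+\Lambda).
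\]
By \eqref{apr}, $\psi$ is strictly increasing on $[\Lambda,\infty)$. Normalize $V$ so that $\psi(3\Lambda)=0$ and $\psi(4\Lambda)=1$. Then
\begin{equation}\label{rise}
p(t,5\Lambda)-p(t,2\Lambda)\ge1 .
\end{equation}
Chebyshev's bound for $\psi$ gives $|p|\le C^d$ for $e\in[2\Lambda,5\Lambda]$. Markov's bound gives $p_e\le C^d/\Lambda$ there. Using \eqref{apr} and then Chebyshev's bound once more, we obtain
\begin{equation}\label{phib}
\m(\phi(t,e))\le C^d/J\qquad(|t|^2\le2J,\ 0\le e\le5\Lambda).
\end{equation}

\emph{Step 3: random disturbances.} Let $t\in\{\pm1\}^J$ and
\[
e\in I=[J+c_0K^{-2}J,\ J+2c_0K^{-2}J],
\]
with $c_0$ small. By \eqref{ut} and $K\le J^{1/4}$, we have $0<e-\|u_t\|^2\le3c_0K^{-2}J$. Fix a nonzero $\beta\in C_c^\infty(-1,1)$. In \eqref{basic}, use a multiple of the planar tail with stream function $\beta(y)\cos\xi x_1$, where $K<\xi\le K+1$. The tensor $w\otimes w$ is the sum of a mode of wavenumber $2\xi$ and a diagonal tensor depending only on $y$. So $\int S:w\otimes w=0$. Moreover $-\Gamma(w)\le Cc_0J$. Therefore
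\begin{equation}\label{fin}
\gamma Jp_e(t,e)\le-\sum_jf_j(\phi(t,e)).
\end{equation}

Choose $t$ uniformly at random and, independently, choose $h$ uniformly among separated configurations. Let $\phi^{(j)}$ be the value of $\phi$ when $t_j$ is replaced by $0$. It depends on neither $t_j$ nor $h_j$. Markov's bound on $|t_j|\le\sqrt J$ and \eqref{phib} give
\[
\m(\phi-\phi^{(j)})\le C^dJ^{-3/2}.
\]
Given the other variables, $t_j$ has mean zero, and $h_j$ is uniform on $G$ minus a set of measure at most $CJ$. If $h_j$ were uniform on all of $G$, then $f_j(\phi^{(j)})$ would have mean zero. Hence
\[
|\mathbb Ef_j(\phi^{(j)})|\le\frac{CJ}{|G|}\cdot\frac{C^d}J .
\]
Taking expectations in \eqref{fin}, we find $\mathbb E\,p_e\le C^dJ^{-3/2}$ on $I$. So for some $(t,h)$, the nondecreasing function $p(t,\cdot)$ varies by at most $C^dJ^{-1/2}$ on $I$. Since $|I|\ge cK^{-4}\Lambda$, Chebyshev's bound and \eqref{rise} give
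\[
1\le(CK^4)^dJ^{-1/2}.
\]
As $K\ge2$, taking logarithms proves the theorem.
\end{proof}

\section{Conclusion}

We proved that the energy threshold is not the global stability threshold for any smooth nonconstant plane shear flow between no-slip walls. The gain is uniform in the horizontal periods and holds for all Leray--Hopf solutions in two and three dimensions. We also showed that this stability has no $L^2$-continuous polynomial Lyapunov functional in the infinite channel, and no strict modal one of bounded degree and resolution in large boxes. Reducing the size of the semidefinite programs therefore does not by itself extend quartic methods at fixed resolution to long domains.

Two questions remain open. Our proof gives no numerical value for $\nu_E-\nu_*$. Also, Theorem \ref{box} does not exclude a fixed degree combined with a resolution that grows like a power of the box size.

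\section*{Appendix A}

\begin{proof}[Proof of Proposition \ref{split}]
For $k\ne0$, define
\[
\iota_k(f,g)=\big(i|k|^{-2}kf'+k^\perp g,\ f\big),
\]
omitting $g$ if $n=2$. This is an isomorphism from $H_0^2\times H_0^1$ onto $W_k$. It depends smoothly on $k$ and maps pairs of test functions onto $\C_k$.

Fix $\varepsilon>0$ and $k=k_*$ in the annulus $r_0\le|k|\le r_1$. The embedding $W_k\subset H_k$ is compact, so there are finitely many $g_i\in\C_k$ with
\[
\Big\|w-\sum_i\ip w{g_i}g_i\Big\|\le\varepsilon\|\nabla_kw\|\qquad(w\in W_k).
\]
Each $g_i$ lies in the domain of $L_k^*$. Hence $\varphi_i(s)=e^{sL_k^*}g_i$ is $C^1$ in $H_k$ and continuous in $W_k$, and it satisfies $\ip w{\varphi_i'}=a_{k,\nu_E}(w,\varphi_i)$. It decays exponentially by Proposition \ref{lin}. Cut it off to zero on $[T_1-1,T_1]$, with $T_1$ large. Then approximate it, in the two norms just mentioned, by a finite sum of smooth functions of $s$ times elements of $\C_k$. We obtain functions, still called $\varphi_i$, with $\varphi_i(T_1)=0$ and
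\begin{gather*}
\Big\|w-\sum_i\ip w{\varphi_i(0)}g_i\Big\|\le2\varepsilon\|\nabla_kw\|,\\
\sum_i\|g_i\|\int_0^{T_1}\sup_{0\ne w\in W_k}\frac{|a_{k,\nu}(w,\varphi_i(s))-\ip w{\varphi_i'(s)}|}{\|\nabla_kw\|}\,ds\le2\varepsilon
\end{gather*}
at $(k,\nu)=(k_*,\nu_E)$. Transport $g_i$ and $\varphi_i$ to nearby $k$ by $\iota_k\iota_{k_*}^{-1}$. By continuity, both inequalities hold with $3\varepsilon$ in a neighbourhood of $(k_*,\nu_E)$.

Let a hat denote the Fourier transform in $x$. For $\varphi\in\C_k$, equation \eqref{ns} reads
\[
\tfrac d{dt}\ip{\hat u}\varphi=a_{k,\nu}(\hat u,\varphi)+\ip{\widehat{u\otimes u}}{\nabla_k\varphi}.
\]
For $t>T_1$ and $k$ in the neighbourhood, set
\[
z(k,t)=\sum_ig_i\int_0^{T_1}\ip{\widehat{u\otimes u}(k,t-s)}{\nabla_k\varphi_i(s)}\,ds .
\]
Integrate $\frac d{ds}\ip{\hat u(t-s)}{\varphi_i(s)}$ over $[0,T_1]$. The two inequalities above and Young's convolution inequality give, for almost every such $k$,
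\[
\int_{T_1}^T\|\hat u-z\|^2dt\le36\varepsilon^2\int_0^T\|\nabla_k\hat u\|^2dt .
\]

Cover the annulus by finitely many of these neighbourhoods, with corresponding fields $z_l$. Take the largest $T_1$ and the smallest range of $\nu$. Choose smooth $\zeta_l\ge0$, compactly supported in the neighbourhoods, with $\sum\zeta_l\le1$ and with equality on the annulus. Let $\tilde u$ have Fourier transform $\sum_l\zeta_lz_l$. The term $(1-\sum\zeta_l)\hat u$ is controlled by \eqref{gap}. Thus Plancherel's theorem gives \eqref{s1} once $72\varepsilon^2\le\eta$.

Finally, $\tilde u$ is obtained from $u\otimes u$ by integration in $(s,y')$ against a Fourier multiplier in $x$. The multiplier is smooth and compactly supported in $k$, uniformly in $(s,y,y')$. Its convolution kernel is therefore bounded by $C_\eta\kappa(x)$. On a box, the same kernel acts on the periodic extension. This proves \eqref{s2}.
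\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Proposition \ref{tail}]
We generate the stress with a localized plane wave, as in convex integration \cite{dls}. Write $\m=\m(\phi)$. If $\m=0$, then $S=0$ and any tail will do, so let $\m>0$.

We first show that three derivatives of the test function suffice. Let $g$ be supported in an interval of length at most $2\ell$ at distance at least $\ell/4$ from the walls, with $|g^{(j)}|\le\ell^{1-j}$ for $j\le3$. Then
\begin{equation}\label{three}
\Big|\int S(x,y)g(y)\,dy\Big|\le C\m .
\end{equation}
Indeed, mollify $g$ at the scales $\ell_i=2^{-i}\ell/100$, $i\ge0$, using a kernel supported in $[-1,1]$ whose first and second moments vanish. Write $g$ as the resulting telescoping series. The $j$-th derivative of its $i$-th term is at most $C\ell^{-2}\ell_i^{3-j}$ for $j\le4$. A partition of unity splits that term into $O(2^i)$ pieces, each equal to $C4^{-i}$ times a bump. Summation gives \eqref{three}.

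Choose $x_0$ and a bump $g$, on an interval $I$ of length $\ell$, with $|\int S(x_0,y)g\,dy|\ge\m/2$. Let $\chi$ be a standard cutoff equal to $1$ on $I$ and supported in $\frac32I$. Then
\[
g=\ell(\beta_+^2-\beta_-^2),\qquad\beta_\pm=(\chi\pm g/\ell)/2 .
\]
For one of these two functions, say $\beta$, the matrix $A(x)=\ell\int S\beta^2dy$ has $|A(x_0)|\ge\m/4$. By \eqref{three}, $|A|\le C\m$, and Bernstein's inequality gives $|\nabla A|\le CK\m$.

Let $\alpha(x)$ be a product of Fej\'er kernels centred at $x_0$, with frequency cutoff $C_1K$, normalized in $L^2(G)$. Then $\int\alpha^2|x-x_0|\le C/(C_1K)$. Fix $C_1$ so large that $|\int\alpha^2A|\ge\m/8$, and put $a=\alpha(x)\beta(y)$. The matrix $\int a^2S$ is symmetric and trace-free, with norm at least $\m/(8\ell)$. Hence
\[
\int a^2S:\omega\otimes\omega\ge c\,\m/\ell
\]
for all unit vectors $\omega$ in a spherical cap of fixed radius.

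Put $\lambda=C_2(K+1/\ell)$ with $C_2$ large. Choose $\omega$ in the cap and $\xi\perp\omega$ with $\lambda/2\le|\xi|\le2\lambda$, such that the horizontal part of $\xi$ has length at least $c\lambda$ and lies in the dual lattice of $G$. This is possible because the lattice has spacing at most $1$, so rounding $\xi$ tilts $\omega$ by only $O(1/\lambda)$. For every function $f$, the field
\[
\mathcal Tf=|\xi|^{-2}\big(\omega\,(\xi\cdot\nabla f)-\xi\,(\omega\cdot\nabla f)\big)
\]
is divergence-free. For $C_2$ large, $w_1=\mathcal T\big(a\sin(\xi\cdot(x,y))\big)$ and $w_2=\mathcal T\big(a\cos(\xi\cdot(x,y))\big)$ are tails, and
\[
w_1\otimes w_1+w_2\otimes w_2=a^2\,\omega\otimes\omega+\mathcal Ta\otimes\mathcal Ta .
\]
Apply \eqref{three} to constant multiples of $\ell\beta^2$, $\ell^2\beta\beta'$ and $\ell^3\beta'^2$. Since $\|\nabla\alpha\|\le CK$, we get
\[
\Big|\int S:\mathcal Ta\otimes\mathcal Ta\Big|\le C\lambda^{-2}(K+1/\ell)^2\,\m/\ell=CC_2^{-2}\,\m/\ell .
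\]
Fix $C_2$ large. Then one of $w_1,w_2$, say $w$, satisfies $\int S:w\otimes w\ge c\,\m/\ell$. On the other hand, $\|\nabla w\|^2\le C\lambda^2\ell\le CK^2/\ell$, because $\ell\le1$. The two bounds prove the proposition.
\end{proof}

\end{document}
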